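# The Best Roll for Aerocapture: Asymptotic Price of Attitude Limits and Inclination Targeting at a Nonrotating Planet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal aerocapture guidance imitates an ideal flight that starts lift up, switches instantly to lift down, and stays in its plane. A real vehicle needs time to roll and must reach a prescribed inclination. This paper determines how it should roll, and what the two requirements cost in propellant and radiative heat load. The results hold at a nonrotating spherical planet, in the limit of fast attitude motion and small plane change, when the ideal flight is a unique, nondegenerate optimum and its switch does not occur at an extreme latitude. Explicit conditions for uniqueness and nondegeneracy are given. The limiting optimal roll depends only on the rate and acceleration bounds. It winds up, overshoots, and chatters, so it is never the fastest roll. Its penalty is at least 92% of that of the fastest roll, and can be below 93%. Without attitude limits, an inclination change $\Delta i$ costs only order $\Delta i^2/\ln(1/|\Delta i|)$. Above an asymptotically sharp threshold on $|\Delta i|$, the attitude limits cost exactly nothing.

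## Nomenclature

| Symbol | Meaning |
|---|---|
| $A$, $r^\star$ | exit apoapsis radius and its target |
| $E$, $Q$ | specific energy, radiative heat load |
| $i$, $\vartheta$ | inclination, argument of latitude |
| $L$, $D$, $m$ | lift, drag, mass |
| $p$ | co-state |
| $r$, $V$, $\gamma$ | radial distance, speed, flight-path angle |
| $u$, $v$ | cosine and sine of the bank angle $\sigma$ |
| $\omega$, $\alpha$ | reference bounds on bank rate and acceleration |
| $\varepsilon$ | scale factor of the roll duration |
| $\mu$, $\rho$ | gravitational parameter, density |
| overbar | value on the ideal flight |

## I. Introduction

Aerocapture turns a hyperbolic arrival into a bound orbit in one atmospheric pass. For a vehicle steered by its bank angle, the reference solution for minimum $\Delta V$ is full lift up followed by full lift down [1, 2]. Zucchelli and Mooij [3] argued that the same flight minimizes radiative heat load. They also observed that the vehicle can lose a large part of the energy to be dissipated while it is rolling. Their guidance therefore plans the roll, and its more detailed mode, OAK2, uses the fastest rest-to-rest rotation allowed by the rate and acceleration bounds.

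The optimality arguments of Refs. [2, 3], and their extension to angle-of-attack modulation [4], assume an instantaneous switch and leave out the inclination. The shape of the roll and the lateral logic are chosen afterward. This raises a question: is the fastest roll the best one, and what is the least that a finite roll and an inclination target can cost?

Several ingredients of the answer are known. Aeroassisted plane changes have been treated numerically [1] and by matched asymptotic expansions [5]. The rule that the optimal lift points along a pair of co-states is classical [6], and logarithmic terms are known to occur in extremal flows near a half-turn of a disk-valued control [7]. Quadratic growth of the cost around a regular switch is standard [8]. Chattering was discovered by Fuller [9], developed in Ref. [10], and found in vehicles steered by angular acceleration in Refs. [11, 12]. To the author's knowledge, these works neither identify the optimal replacement for the switch nor give its cost.

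Under the assumptions of Sec. II, this paper contributes:

- The solution of a universal roll problem, with nearly sharp bounds on its gain over the fastest roll (Theorem 1).
- A two-term expansion of the globally minimal cost, uniform as the roll duration and the plane change tend to zero. One family of flights attains it for both propellant and radiative heat (Theorem 2).
- For small plane changes, the threshold above which the attitude limits are inactive. In that regime the propellant and heat optima are different flights (Theorem 3).

Section II sets up the problem, and Secs. III–V prove the theorems. Section VI applies them to guidance design, and Sec. VII concludes. The Appendix verifies the assumption on the ideal flight for an explicit class of entries.

## II. Aerocapture Flight Dynamics

### A. Equations and Constraints

The planet is spherical and does not rotate. The density is smooth and positive, with $\rho'(r)<0$, and the aerodynamic coefficients are positive constants. Write

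$$V^2=2(E+\mu/r),\qquad g=\mu/r^2,\qquad \ell=\frac{L}{mV}=k_L\rho V,\qquad n=\frac{DV}{m}=k_D\rho V^3 .$$

The longitudinal state $x=(r,E,\gamma,Q)$ obeys

$$\dot r=V\sin\gamma,\quad \dot E=-n,\quad \dot\gamma=\Gamma:=\ell u+\Big(\frac Vr-\frac gV\Big)\cos\gamma,\quad \dot Q=n\,q(r,E). \tag{1}$$

Here $q$ is the heat received per unit of energy lost. It is assumed smooth and positive, with $q_r<0$; partial derivatives in $r$ are taken at fixed $E$. This covers radiative fluxes proportional to $\rho^{m_\rho}V^{n_V}$ with $m_\rho>1$ and $n_V\ge3$.

With positive bank toward the orbit normal, Gauss's equations give

$$\frac{di}{dt}=b\,v,\qquad b=\frac{\ell\cos\vartheta}{\cos\gamma},\qquad \dot\vartheta=\frac{V\cos\gamma}{r}-\frac{\ell v}{\cos\gamma}\sin\vartheta\cot i. \tag{2}$$

A *flight* starts from a given hyperbolic state at the interface radius $r_e$, with $\gamma<0$ and $\sin i\ne0$. It remains between the surface and $r_e$, with $|\gamma|<\pi/2$. It ends at $r_e$ with $\gamma\ge0$ and $A=r^\star>r_e$. Its cost is

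$$J=w_V\Delta V+w_QQ,\qquad \Delta V=\sqrt{\mu/r^\star}-\sqrt{2(E+\mu/r^\star)},$$

evaluated at exit. The weights are nonnegative and not both zero.

Let $J(\varepsilon,\Delta i)$ be the infimum of $J$ over all flights that change the inclination by $\Delta i$ and satisfy

$$|\dot\sigma|\le\omega/\varepsilon,\qquad|\ddot\sigma|\le\alpha/\varepsilon^2. \tag{3}$$

The bounds $\omega,\alpha\in(0,\infty)$ are fixed, and $\varepsilon=0$ means that $\sigma$ is only required to be measurable. The bank angle and rate at entry are free.

### B. The Ideal Flight

The *ideal flight* has $v=0$ and $\bar u=-\operatorname{sgn}t$, with time measured from the switch. It enters at $t_0<0$, stays strictly between the surface and $r_e$, and exits at $\bar t_f>0$ with $\gamma>0$.

For a smooth function $G$ of the exit state, let $p$ solve $\dot p=-\partial H/\partial x$ along the ideal flight, where $H=p\cdot\dot x$. Its exit value is $\nabla G$ plus the multiple of $\nabla r$ that makes $H=0$ there. Define the influence function $\varphi_G=\ell p_\gamma$.

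The control appears in neither $\dot\ell$ nor $\dot p_\gamma$, so $\dot\varphi_G$ is Lipschitz. Wherever $H=0$, eliminating $p_E$ gives

$$\begin{aligned}\dot p_\gamma&=-V\cos\gamma\;p_r-\Gamma_\gamma p_\gamma,\\ \dot p_r&=-n\,(V\sin\gamma/n)_r\,p_r-n\,(\Gamma/n)_r\,p_\gamma-n\,q_r\,p_Q .\end{aligned}\tag{4}$$

The ideal flight is called *regular* if the following hold.

- **(R1)** It is the only minimizer of $J$ when the inclination and Eq. (3) are ignored and $|\gamma|=\pi/2$ is allowed.
- **(R2)** $\varphi_A(0)\ne0$. Moreover, if $\nu$ is chosen so that $\varphi=\varphi_J+\nu\varphi_A$ vanishes at $0$, then $\kappa:=\dot\varphi(0)>0$, and $t\varphi(t)>0$ for all other $t\in[t_0,\bar t_f]$.

The Appendix proves regularity, for all weights, when the lift-up arc is supercircular by a small explicit margin and the lift-down arc climbs.

Regularity is assumed in Secs. IV–VI, together with $b_0:=\bar b(0)\ne0$. The latter says that the switch is not at an extreme latitude of the orbit.

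## III. The Best Roll

A *roll* is a $C^1$ function $\sigma:\mathbb R\to\mathbb R$ with $|\dot\sigma|\le\omega$ and with $\dot\sigma$ Lipschitz of constant $\alpha$. Define

$$W[\sigma]=\int_{-\infty}^{\infty}\big(|t|+t\cos\sigma\big)\,dt,\qquad W=\inf_\sigma W[\sigma]. \tag{5}$$

If $\cos\sigma$ decreases from $1$ to $-1$, then $W[\sigma]$ is the second moment of the probability measure $-\tfrac12\,d\cos\sigma$. It thus measures how widely the lift reversal is spread in time. Section IV shows that aerocapture pays for exactly this quantity.

Let $W_K[\sigma]$ be the same integral over $[-K,K]$. Let $\sigma_f$ be the fastest rest-to-rest roll from $0$ to $\pi$, centered at $t=0$, and put $W_f=W[\sigma_f]$.

**Theorem 1.** *For all $\omega,\alpha\in(0,\infty)$:*

*(a) Up to sign and whole turns, Eq. (5) has a unique minimizer $\sigma_*$. It passes from rest at $0$ to rest at $\pi$ in finite time, and $\sigma_*(t)+\sigma_*(-t)=\pi$. For large $K$, its restriction is the unique minimizer of $W_K$ in the same sense.*

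*(b) $\sigma_*$ crosses $0$ infinitely often as it starts, and crosses $\pi$ infinitely often as it stops.*

*(c) $0.92\,W_f\le W<W_f$. If $\omega^2\ge(\pi+0.2)\alpha$, then $W<0.93\,W_f$.*

### A. Existence and Finite Duration

The argument uses the scaling of Fuller's problem [9, 10]. By the Arzelà–Ascoli theorem, $W_K$ has a minimizer $\sigma$.

For $t\ge1$, let $\xi$ be the distance from $\sigma$ to the nearest odd multiple of $\pi$. Put $N=\max(\sqrt\xi,|\dot\sigma|)$, which is at most $N_{\max}=\max(\sqrt\pi,\omega)$, and

$$\mathcal T(t)=\int_t^Ks\,(1-\cos\xi)\,ds .$$

There is a constant $C>1$, depending only on $\omega$ and $\alpha$, such that

$$\mathcal T(t)\le C\,tN^5,\qquad \mathcal T(t)-\mathcal T(t+N)\ge tN^5/C \tag{6}$$

whenever $t+N\le K$, with $N=N(t)$.

The first bound follows from minimality. Braking and then rotating to the odd multiple of $\pi$ takes time $O(N)$ and keeps $\xi=O(N^2)$.

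For the second bound, consider a time span $\theta N$ with $\theta=\min(1/3,1/(2\alpha))$. Over it, $\dot\sigma$ changes by at most $N/2$, and $\sigma$ by at most $N^2/2$. Either $\xi\ge N^2/2$ throughout, or $\sigma$ moves monotonically at a rate between $N/2$ and $3N/2$. In both cases $\int(1-\cos\xi)\,ds\ge N^5/C$.

Set $s_0=1$ and $s_{j+1}=s_j+N(s_j)$. While $s_{j+1}\le K$, Eq. (6) gives

$$N(s_j)^5\le C\,\mathcal T(s_j)\le C(1-C^{-2})^jW_f .$$

The $s_j$ are therefore bounded by some $K_1$ independent of $K$. If $K\ge K_1+N_{\max}$, the recursion never stops, and $\mathcal T(K_1)=0$.

The same argument applies at negative times. Hence $\sigma$ extends by constants to a roll of equal cost. It follows that $\min W_K=W$, and that the two problems have the same minimizers.

### B. Uniqueness

Let $\mathcal X$ be the convex set of functions $\xi$ on $[0,\infty)$ that obey the rate and acceleration bounds, with $\xi(0)=\pi/2$ and $|\xi|\le\pi/2$. On this set,

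$$I[\xi]=\int_0^\infty t\,(1-\cos\xi)\,dt$$

is strictly convex where finite. Each $\xi\in\mathcal X$ defines a roll of cost $2I[\xi]$ by

$$\sigma(-t)=\xi(t),\qquad\sigma(t)=\pi-\xi(t),\qquad t\ge0. \tag{7}$$

Conversely, let $\sigma$ minimize Eq. (5), with even part $\sigma_e$ and odd part $\sigma_o$. Then

$$W=2\int_0^\infty t\,(1-\sin\sigma_e\sin\sigma_o)\,dt\ \ge\ 2\int_0^\infty t\,(1-|\sin\sigma_o|)\,dt .$$

By Sec. III.A, $|\sin\sigma_o|=1$ for large $t$, so $\sin\sigma_o$ has a last zero $t_1\ge0$. The function

$$\xi(t)=\pi/2-|\sigma_o(t_1+t)-\sigma_o(t_1)|$$

belongs to $\mathcal X$, and $\cos\xi(t)=|\sin\sigma_o(t_1+t)|$. Therefore $W\ge2I[\xi]\ge W$.

Equality forces $t_1=0$ and $\sin\sigma_e=\operatorname{sgn}\sin\sigma_o$ for $t>0$. Thus, up to sign and whole turns, $\sigma$ has the form (7), with $\xi$ the unique minimizer of $I$. This proves (a).

### C. Chattering

Let $t_e$ be the time at which this $\xi$ comes to rest for good. Suppose that $\xi\ge0$ on some interval $[t_1,t_e]$. Shorten the interval so that the angle and rate bounds are slack on it.

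The set $B\subset[t_1,t_e]$ where $\ddot\xi\ge0$ has positive measure. Otherwise $\xi(t_e)=\dot\xi(t_e)=0$ would force $\xi<0$.

Let $z$ vanish before $t_1$ and satisfy $\ddot z=-\mathbf 1_B$ until $t_e$. Let it then return to rest at zero with bounded acceleration. For small $\eta>0$, we have $\xi+\eta z\in\mathcal X$, and

$$\frac{d}{d\eta}I[\xi+\eta z]\Big|_{\eta=0}=\int_{t_1}^{t_e}t\,z\sin\xi\,dt<0 .$$

This contradicts minimality. The case $\xi\le0$ is symmetric, which proves (b). Since $\sigma_f$ does not oscillate, $W<W_f$.

### D. Comparison with the Fastest Roll

Rescale time so that $\alpha=1$. The half $\xi_f$ of the fastest roll decreases at rate $\omega$ until a time $t_b\ge0$, when it equals $X=\min(\pi,\omega^2)/2$. It then brakes. On $[0,t_b]$, the optimal $\xi$ satisfies $\xi\ge\xi_f$.

For $s=t-t_b\ge0$ and $\beta\ge\beta_0=\sqrt{2X}$, define

$$y_\beta(s)=X-\beta s+s^2/2$$

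up to its larger zero, and $y_\beta=0$ afterward. The braking arc of $\xi_f$ is $y_{\beta_0}$.

If $\xi$ first vanishes at some $s<\beta_0$, choose $\beta$ so that $y_\beta$ has the same first zero. Otherwise choose $\beta=\beta_0$. The difference $\xi-y_\beta$ is concave up to the larger zero and nonnegative at $s=0$. In both cases it follows that $|\xi|\ge|y_\beta|$. Hence

$$I[\xi_f]-I[\xi]\le t_bG_0+G_1,\qquad G_j=\int_0^\infty s^j(\cos y_\beta-\cos y_{\beta_0})\,ds. \tag{8}$$

Write $G_j=\int_0^{\pi/2}D_j(\eta)\sin\eta\,d\eta$, where

$$D_j(\eta)=\int_0^\infty s^j\big(\mathbf 1_{y_{\beta_0}>\eta}-\mathbf 1_{|y_\beta|>\eta}\big)\,ds .$$

Let $h=\beta^2/2-X$ be the depth of the overshoot. If $h=0$, then $G_j=0$. If $h>X$, then for $\eta<X$ the interval $\{y_\beta<-\eta\}$ is longer than $\{y_{\beta_0}>\eta\}$ and has a later midpoint. In that case $D_j\le0$ everywhere, so $G_j\le0$.

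Suppose $0<h\le X$. For $\eta\ge h$ we have $D_j\ge0$. For $0<\eta<h$,

$$D_0=\beta_0-\beta-\sqrt{2\eta}+F(\eta),\qquad D_1=-2h-\beta_0\sqrt{2\eta}+\beta F(\eta),$$

where $F=\sqrt{2(h+\eta)}-2\sqrt{2(h-\eta)}$. Both functions are convex and start negative. Each $D_j$ therefore changes sign at most once, from negative to positive. Since $\sin\eta/\eta$ is positive, decreasing, and at most one,

$$G_j\le\max\Big(0,\int\eta D_j\,d\eta\Big)=\max\Big(0,\ \tfrac12\int s^j(y_{\beta_0}^2-y_\beta^2)\,ds\Big). \tag{9}$$

Let $Z\ge1$ be the ratio of the two zeros of $y_\beta$. Then $y_\beta=X(1-Z\theta)(1-\theta)$ with $\theta=s/\sqrt{2XZ}$, and integration gives

$$\frac{\int y_\beta^2}{\int y_{\beta_0}^2}=\frac{\sqrt Z\,(10-5Z+Z^2)}{6}\ge\frac{2\sqrt2}{3},\qquad \frac{\int s\,y_\beta^2}{\int s\,y_{\beta_0}^2}=\frac{Z(5-4Z+Z^2)}{2}\ge\frac{25}{27}.$$

The minima occur at $Z=2$ and $Z=5/3$. Now use $1-\cos y\ge y^2/2-y^4/24$ and $X\le\pi/2$:

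$$\frac{G_0}{\int(1-\cos y_{\beta_0})}\le\frac{1-2\sqrt2/3}{1-5\pi^2/432}<0.065,\qquad \frac{G_1}{\int s\,(1-\cos y_{\beta_0})}\le\frac{2/27}{1-\pi^2/144}<0.08 .$$

With Eq. (8), this proves $W\ge0.92\,W_f$.

Finally, let $\omega^2\ge\pi+0.2$, so that $X=\pi/2$ and $t_b=0$. Following $y_\beta$ to its vertex contributes to $I$ the amount

$$\int_0^\beta(\beta-s)\big[1-\cos(s^2/2-h)\big]\,ds,\qquad\beta^2=\pi+2h .$$

The sine and cosine series give $0.12069$ for $h=0$, which is $I[\xi_f]$, and $0.10950$ for $h=0.1$. Both values are accurate to $10^{-5}$.

For $h=0.1$, append the fastest return from the vertex to zero. It lasts $2\sqrt h$, has $\xi^2$ decreasing, and satisfies $\int\xi^2=\frac{23}{30}h^{5/2}$. It thus adds at most $\frac{23}{60}(\beta+\sqrt h)h^{5/2}<0.00261$. The total is below $0.11213$, which is less than $0.93\,I[\xi_f]$. This proves (c). ∎

## IV. The Price of Attitude Limits and Inclination Targeting

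Define

$$S=\Big|\int\sin\sigma_*\,dt\Big|,\qquad\delta=\varepsilon+|\Delta i|,\qquad\Lambda=\ln(1/\delta).$$

**Theorem 2.** *Let the ideal flight be regular, with $b_0\neq0$. As $\delta\to0$, with no restriction on the ratio of $\varepsilon\ge0$ to $\Delta i$,*

$$J(\varepsilon,\Delta i)=\bar J+\kappa\left[W\varepsilon^2+\frac{\big(|\Delta i/b_0|-S\varepsilon\big)^2}{4\Lambda}\right]+o\!\left(\frac{\delta^2}{\Lambda}\right). \tag{10}$$

*A single family of flights attains Eq. (10) for every choice of weights for which the ideal flight is regular. If $\Delta i=O(\varepsilon)$, the optimal bank histories satisfy $\sigma(\varepsilon\,\cdot)\to\sigma_*$ in $C^1$ on bounded intervals, up to sign and whole turns.*

The first term is the price of the roll. The second is the price of the plane change that the roll does not supply by itself.

### A. Reduction to One Integral

Continue the ideal flight and its co-state with $u=-1$ to a time $T$ slightly beyond $\bar t_f$. Continue any nearby trajectory with $u=-1$ after its own exit. With integrals over $[t_0,T]$, put

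$$d=\int|u-\bar u|,\quad M=\int|t|\,|u-\bar u|,\quad U=\int(u-\bar u),\quad P=\int|\varphi|\,|u-\bar u| .$$

By (R2), $P$ and $M$ are comparable. Also $d^2\le8M$, because $|u-\bar u|\le2$, and

$$v^2\le1-u^2\le2|u-\bar u|. \tag{11}$$

Nearly optimal flights are close to the ideal one. Indeed, every flight has $E\ge-\mu/r^\star$, so $n$ is bounded below and the duration is bounded. Equation (1) is affine in $u$, so the class in (R1) is compact under uniform convergence of $x$ and weak convergence of $u$.

By (R1), $J\to\bar J$ then implies $x\to\bar x$ and $d=\int\bar u(\bar u-u)\to0$. By Eqs. (2) and (11), it also implies $b\to\bar b$ uniformly. For $\varepsilon>0$, the Arzelà–Ascoli theorem shows that $J(\varepsilon,\Delta i)$ is attained once it is close to $\bar J$.

**Lemma.** *For any control with $d$ small,*

$$A-r^\star=\varphi_A(0)\,U+O(M+d|U|). \tag{12}$$

*If $A=r^\star$, then*

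$$U=O(M),\qquad J-\bar J=P+O(M^{3/2}). \tag{13}$$

*Proof.* Let $z=x-\bar x$ and $M'=M+|U|$. Equation (1) gives

$$|z(t)|\le C\int_{t_0}^t|z|+|Y(t)|,\qquad Y(t)=\int_{t_0}^t\bar\ell\,(u-\bar u).$$

For $t<0$, we have $|Y(t)|\le C\int_{t_0}^t|u-\bar u|$. Since $Y(T)=\bar\ell(0)U+O(M)$, for $t>0$ we have $|Y(t)|\le CM'+C\int_t^T|u-\bar u|$. Hence $\int|Y|=O(M')$.

Gronwall's inequality now gives $\sup|z|=O(d)$ and $\int|z|=O(M')$. It also gives $|z(t)|=O(M')$ for $t\ge\bar t_f/2$.

The equations for $r$ and $E$ contain no control, so $\ell-\bar\ell=O(M')$ uniformly. The exit is transversal, so $t_f-\bar t_f=O(M')$.

For the co-state of $G$,

$$\frac{d}{dt}(p\cdot z)=\varphi_G(u-\bar u)+p_\gamma(\ell-\bar\ell)(u-\bar u)+O(|z|^2).$$

Its exit conditions give $G-\bar G=(p\cdot z)(t_f)+O(M'^2)$. Therefore

$$G-\bar G=\int\varphi_G(u-\bar u)+O(dM').$$

The choice $G=A$ gives Eq. (12), and hence $U=O(M)$ on target. The choice $G=J+\nu A$ then gives Eq. (13). ∎

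### B. Upper Bound

Fix $K$ as in Theorem 1(a). Suppose $\Delta i/b_0\ge0$; otherwise negate the bank history below. Choose the sign of $\sigma_*$ so that $\int\sin\sigma_*=S$.

Fix a small $t_1>0$. Let $\chi$ be a smooth odd function, nonnegative for $t>0$, that equals $1/t$ on $2K\delta\le|t|\le t_1$ and vanishes outside $K\delta\le|t|\le2t_1$. It can be chosen with $|\chi^{(j)}|\le C|t|^{-1-j}$ for $j\le2$. Consider

$$\sigma(t)=\sigma_*\!\Big(\frac{t-\tau}{\varepsilon}\Big)-c\,\chi(t-\tau),\qquad|\tau|\le\delta^{3/2},\quad|c|\le C_0\,\delta/\Lambda. \tag{14}$$

For $\varepsilon=0$, the first term is a step.

The two terms vary on disjoint time intervals. The second has rate $O(1/(\delta\Lambda))$ and acceleration $O(1/(\delta^2\Lambda))$, so Eq. (3) holds for small $\delta$.

Here $d=O(\delta)$ and $M=O(\delta^2)$. Since $\cos\sigma$ is odd about $\tau$, we also have $U=2\tau$. By Eqs. (12) and (2), uniformly in $(\tau,c)$,

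$$A-r^\star=2\varphi_A(0)\,\tau+O(\delta^2),\qquad\int bv\,dt=b_0(S\varepsilon+2c\Lambda)+o(\delta).$$

The apoapsis error has opposite signs on the two $\tau$-sides of the parameter rectangle. If $2C_0>S+1/|b_0|$, the inclination error has opposite signs on the two $c$-sides. By the Poincaré–Miranda theorem, both errors vanish at some point of the rectangle. There,

$$\tau=O(\delta^2),\qquad2c\Lambda=|\Delta i/b_0|-S\varepsilon+o(\delta).$$

Since $\varphi=\kappa t+O(t^2)$, the roll contributes $\kappa W\varepsilon^2+O(\delta^3)$ to $P$. The two tails contribute

$$\tfrac12c^2(1+o(1))\int|\varphi(t)|\,\chi(t-\tau)^2\,dt=\kappa c^2\Lambda\,(1+o(1)).$$

Equation (13) gives the upper bound in Eq. (10). The construction does not involve the weights.

### C. Lower Bound

Take any admissible flights with $J\le J(\varepsilon,\Delta i)+\delta^3$. By the upper bound and the Lemma, $M=O(\delta^2)$ and

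$$P=J-\bar J+O(\delta^3)\le\kappa W\varepsilon^2+O(\delta^2/\Lambda). \tag{15}$$

Split $P=P_1+P_2+P_3$ over the regions $|t|\le K\varepsilon$, $K\varepsilon<|t|\le K\delta$, and $|t|>K\delta$. For $\varepsilon>0$, Theorem 1(a) gives

$$P_1=\kappa\varepsilon^2W_K[\sigma(\varepsilon\,\cdot)]+O(\varepsilon^3)\ge\kappa W\varepsilon^2-O(\varepsilon^3). \tag{16}$$

For $\varepsilon=0$, the bound is trivial.

Equations (15) and (16) imply $P_2=o(\delta^2)$. After rescaling time by $\delta$, Eq. (11) shows that $v$ tends to zero in measure on the second region. That region therefore changes the inclination by $o(\delta)$.

Along any sequence with $\varepsilon/\delta$ bounded away from zero, the same two equations give $W_K[\sigma(\varepsilon\,\cdot)]\to W$. Compactness and uniqueness then give $C^1$ convergence to $\sigma_*$ on $[-K,K]$, up to sign and whole turns. As $K$ may be arbitrarily large, this proves the last claim of the theorem.

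It also shows that the first region changes the inclination by $\pm b_0S\varepsilon+o(\delta)$. This statement is trivially true along sequences with $\varepsilon/\delta\to0$, so it holds in general.

The third region must therefore supply an inclination change $\Delta i_3$ with

$$\Delta i_3^2\ge b_0^2\big(|\Delta i/b_0|-S\varepsilon\big)^2-o(\delta^2).$$

On that region, the Cauchy–Schwarz inequality and Eq. (11) give

$$\Delta i_3^2\le\int\frac{b^2}{|\varphi|}\,dt\int|\varphi|\,v^2\,dt\le\frac{2b_0^2\Lambda}{\kappa}\,(1+o(1))\cdot2P_3 .$$

Adding this bound on $P_3$ to Eq. (16) completes the proof. ∎

## V. When the Attitude Limits Cost Nothing

A plane change slows the optimal roll even when no attitude limit is imposed. Define

$$c_0=\max\left(\frac1\omega,\ \sqrt{\frac{3\sqrt3}{8\alpha}}\right),\qquad\Theta(\varepsilon)=2|b_0|\,c_0\,\varepsilon\ln\frac1\varepsilon .$$

**Theorem 3.** *Let the ideal flight be regular, with $b_0\ne0$.*

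*(a) For small $\Delta i\ne0$, the value $J(0,\Delta i)$ is attained, and every minimizer has a smooth bank history. As $\Delta i\to0$,*

$$\max|\dot\sigma|\sim\frac1c,\qquad\max|\ddot\sigma|\sim\frac{3\sqrt3}{8c^2},\qquad c\sim\frac{|\Delta i|}{2|b_0|\ln(1/|\Delta i|)}. \tag{17}$$

*If $\bar b$ has no zero, then $\sin\sigma$ keeps one sign, so there is no bank reversal.*

*(b) Fix $\eta\in(0,1)$, and let $\varepsilon>0$ and $\delta$ be small. Then $J(\varepsilon,\Delta i)=J(0,\Delta i)$ if $|\Delta i|\ge(1+\eta)\Theta(\varepsilon)$, and $J(\varepsilon,\Delta i)>J(0,\Delta i)$ if $|\Delta i|\le(1-\eta)\Theta(\varepsilon)$.*

*(c) Suppose regularity holds for both $J=\Delta V$ and $J=Q$. For $\varepsilon=0$ and small $\Delta i\ne0$, no flight minimizes both.*

*Proof.* Relax the control to the disk $u^2+v^2\le1$. By Theorem 2, the relaxed value tends to $\bar J$ as $\Delta i\to0$. The compactness argument of Sec. IV.A gives a minimizer, and shows that all minimizers approach the ideal flight.

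The minimum principle supplies a co-state with exit value $\nu_0\nabla J+\nu_1\nabla A-\nu_2\nabla i+\nu_3\nabla r$, where $\nu_0\ge0$ and $\sum\nu_j^2=1$. The minimized Hamiltonian is zero. Its control-dependent part is $\Phi u-\Psi v$, with

$$\Phi=\ell p_\gamma,\qquad\Psi=-\frac{\ell}{\cos\gamma}\,(p_i\cos\vartheta-p_\vartheta\sin\vartheta\cot i).$$

The pair $(p_i,p_\vartheta)$ solves a closed linear system whose coefficients are proportional to $v$. It is therefore $O(\nu_2)$, and $\Psi=\nu_2(\bar b+o(1))$ uniformly.

Pass to a limit of the multipliers. The limiting co-state satisfies the minimum principle on the ideal flight. There $v=0$, which forces $\nu_2\bar b\equiv0$, so $\nu_2=0$. The switch forces $\nu_0\varphi_J(0)+\nu_1\varphi_A(0)=0$. If $\nu_0$ vanished, so would $\nu_1$, and then $\nu_3$ by the Hamiltonian condition.

We may thus renormalize to $\nu_0=1$, and obtain $\nu_2\to0$ and $\Phi\to\varphi$. The controls enter $\dot\Phi$ and $\dot\Psi$ only through terms proportional to $(p_i,p_\vartheta)$. Hence $\Phi\to\varphi$ in $C^1$, and $\Phi$ has a single zero $t_s\to0$.

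If $\nu_2=0$, then $v=0$ almost everywhere and $\Delta i=0$. So $c:=|\Psi(t_s)|/\kappa$ is positive and comparable to $|\nu_2|$. The vector $(\Phi,\Psi)$ never vanishes, and

$$(u,v)=\frac{(-\Phi,\Psi)}{\sqrt{\Phi^2+\Psi^2}}. \tag{18}$$

Every relaxed minimizer is thus a true, smooth bank history. The claim about reversals follows from the sign of $\Psi$.

Differentiating Eq. (18),

$$\dot\sigma=\frac{\dot\Phi\Psi-\Phi\dot\Psi}{\Phi^2+\Psi^2},\qquad\ddot\sigma=\frac{\ddot\Phi\Psi-\Phi\ddot\Psi}{\Phi^2+\Psi^2}-2\dot\sigma\,\frac{\Phi\dot\Phi+\Psi\dot\Psi}{\Phi^2+\Psi^2}.$$

Put $t=t_s+c\theta$. The denominator is comparable to $c^2(1+\theta^2)$, and $\Psi,\dot\Psi=O(c)$. Hence $c|\dot\sigma|\le C/(1+\theta^2)$.

It follows that $\ddot\Phi$ and $\ddot\Psi$, which are $O(1+c|\dot\sigma|)$, are bounded. The first term of $\ddot\sigma$ is then $O(1/c)$, and the second is $O(c^{-2}(1+\theta^2)^{-3/2})$.

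On bounded $\theta$-intervals, $\Phi/c\to\kappa\theta$, $|\Psi|/c\to\kappa$, and $\dot\Phi\to\kappa$. Therefore, uniformly along the flight,

$$c|\dot\sigma|=\frac1{1+\theta^2}+o(1),\qquad c^2|\ddot\sigma|=\frac{2|\theta|}{(1+\theta^2)^2}+o(1).$$

The maxima of the two limits are $1$ and $3\sqrt3/8$.

In $\int bv\,dt$, times outside any fixed neighborhood of $t_s$ contribute $O(c)$. Inside a small neighborhood, the integrand is $\pm b_0/\sqrt{1+\theta^2}$ up to a factor arbitrarily close to one. Hence $|\Delta i|\sim2|b_0|\,c\ln(1/c)$, which proves (a).

For (b), recall that $J(\varepsilon,\Delta i)$ is attained. It equals $J(0,\Delta i)$ exactly when some unconstrained minimizer satisfies Eq. (3). By Eq. (17), all minimizers satisfy it if $c/(c_0\varepsilon)$ exceeds one by a fixed margin. None does if the ratio falls short of one by a fixed margin. The relation between $c$ and $\Delta i$ turns these conditions into the stated thresholds. For $\Delta i=0$, strict inequality follows from Theorem 2.

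For (c), suppose one flight minimizes both costs. Divide each of the two co-states by its own $\nu_2$ and subtract. The difference $p$ has no lateral part, has $H=0$, and has $p_Q\ne0$.

By Eq. (18), the ratio $\Phi/\Psi$ is the same for both costs near $t_s$, so $p_\gamma=0$ there. Equation (4) gives first $p_r=0$ and then $q_rp_Q=0$, a contradiction. ∎

## VI. Results for Guidance Design

### A. Shape of the Roll

The construction of Sec. IV.B also works with $\sigma_f$, which is the OAK2 rotation with end angles $0$ and $\pi$. For $\Delta i=O(\varepsilon)$, its penalty is $\kappa W_f\varepsilon^2(1+o(1))$.

In this regime the fastest roll is not optimal for small $\varepsilon$. However, no bank history can remove more than 8% of its penalty in the limit. The optimal histories approach $\sigma_*$, so their number of acceleration reversals grows without bound. Infinite chattering has been proved here only for the limiting roll.

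Ignoring the acceleration bound in $I$ gives $W\ge(\pi^2/4-2)/\omega^2$. For the values $\omega=15^\circ/\mathrm s$ and $\alpha=5^\circ/\mathrm s^2$ of Ref. [3], this bound is $6.819\ \mathrm s^2$, while $W_f=6.906\ \mathrm s^2$. The possible gain for that vehicle is below 1.3%, which supports the choice made in OAK2.

By Eq. (4), $\kappa=-(L/m)\cos\gamma\;p_r$ at the switch. To leading order, a roll therefore costs as much as losing the altitude $(L/m)\,W\varepsilon^2\cos\gamma$ there at fixed energy, whichever cost is used.

### B. Lateral Logic

Lateral authority is commonly obtained by keeping the lift a fixed angle away from the vertical and reversing its side [2–4]. Suppose this offset is $\sigma_0$ throughout the flight, and allow instantaneous reversals.

Near the ideal flight, $|\Delta i|\le C\sigma_0$, while $P\ge\sigma_0^2/C$. The penalty is therefore at least a constant times $\Delta i^2$. Equation (10) with $\varepsilon=0$ improves on this by a factor of order $\ln(1/|\Delta i|)$, which is unbounded. The saving comes from using an offset proportional to $1/|t|$, since vertical lift has little value near the switch.

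## VII. Conclusions

At a nonrotating planet with a regular ideal flight, and away from extreme latitudes, the price of a fast roll and a small plane change is given by Eq. (10). Its leading roll term comes from one variational problem that does not involve the planet, the atmosphere, or the cost. The solution of that problem chatters, and the fastest roll is always close to it in cost.

Without attitude limits, any small nonzero plane change separates the minimum propellant flight from the minimum radiative heat flight. A single flight still attains both minima to the accuracy of Eq. (10). Once the plane change exceeds a threshold of order $\varepsilon\ln(1/\varepsilon)$, the optimal roll is slow enough that the attitude limits no longer matter.

The results are asymptotic, and the logarithmic terms may converge slowly. Their accuracy for a given vehicle has not been tested by simulation. Planetary rotation and margins against atmospheric uncertainty are not covered.

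## Appendix

This appendix gives sufficient conditions for regularity. The idea of comparing altitudes comes from the appendix of Ref. [3]. It is applied here to Eq. (1) only to supply the hypothesis of Theorems 2 and 3.

Let $\zeta$ be the maximum over the atmosphere of $-\rho/(r\rho')$, the ratio of scale height to radius. Assume $\zeta\le1/2$; for Earth it is of order $10^{-3}$.

**Proposition.** *Suppose that $1-\mu/(\bar r\bar V^2)\ge\zeta$ on $[t_0,0]$, and that $\bar\gamma>0$ on $[0,\bar t_f]$. Then the ideal flight is regular for all weights.*

The proof uses the comparison theorem for cooperative systems [13]. If each right-hand side is locally Lipschitz and nondecreasing in the other variable, ordered initial data and ordered forcing give ordered solutions.

**Two cooperative systems.** With the energy lost as independent variable, $(r,\gamma)$ has derivatives $(V\sin\gamma/n,\ \Gamma/n)$. The first increases with $\gamma$. For $u=1$,

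$$\Big(\frac\Gamma n\Big)_r=\frac{2gk_L}{k_DV^4}+\frac{\cos\gamma}{k_D\rho V^4}\left[\Big(\frac{V^2}r-g\Big)\Big(\frac{4g}{V^2}-\frac{\rho'}\rho\Big)-\frac{V^2}{r^2}\right].$$

This is positive when $1-\mu/(rV^2)\ge\zeta$. Since $rV^2/\mu=2+2Er/\mu$, that condition holds for every $r\le\bar r$ at each energy of the lift-up arc. Monotonicity below $\bar r$ suffices for bounding other flights from above.

On a climb, with $r$ as independent variable,

$$\frac{d\gamma}{dr}=\frac{k_L\rho u+(1/r-g/V^2)\cos\gamma}{\sin\gamma},\qquad\frac{dE}{dr}=-\frac{k_D\rho V^2}{\sin\gamma}. \tag{19}$$

This system is cooperative in $(\gamma,E)$. Run backward, it is cooperative in $(-\gamma,E)$.

**Proof of (R1).** Suppose first that a flight meets the ideal climb at equal $r$ and $E$, with $\gamma\ge\bar\gamma$. By Eq. (19), it keeps $\gamma\ge\bar\gamma$ and $E\ge\bar E$ until exit. Both exits satisfy

$$r^{\star2}(E+\mu/r^\star)-r_e^2(E+\mu/r_e)\cos^2\gamma=0 .$$

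The left side increases strictly in $E$ and $\gamma$, so the exit values of $E$ and $\gamma$ agree. We also have $d(\gamma-\bar\gamma)/dr\ge-C(\gamma-\bar\gamma)+(1+u)/C$. Therefore $\gamma=\bar\gamma$ at the meeting point, and $u=-1$ afterward.

Now take any flight. Down to the switching energy, comparison gives $r\le\bar r$ and $\gamma\le\bar\gamma$. If $u=1$ almost everywhere on that range, the preceding argument shows that the flight is the ideal one.

Otherwise $r<\bar r$ at the switching energy. This follows from the inequalities, with primes denoting derivatives in the energy lost,

$$(\bar\gamma-\gamma)'\ge-C(\bar\gamma-\gamma)+\frac{1-u}{C},\qquad(\bar r-r)'\ge-C(\bar r-r)+\frac{\sin\bar\gamma-\sin\gamma}{C}.$$

Suppose there were a first later energy with $r=\bar r$. There $\gamma\ge\bar\gamma$, and hence $\gamma=\bar\gamma$. Backward comparison in Eq. (19) would give $E\ge\bar E$ at equal radius just before the contact. That means $r\ge\bar r$ at equal energy, a contradiction.

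The flight therefore stays strictly lower and exits with less energy, so its $\Delta V$ is larger. Its heat load $\int q\,|dE|$ is also larger, because $q>0$ and $q_r<0$.

**Proof of (R2).** Put $y=p_Qq-p_E$. On the climb, using $H=0$ to eliminate $p_r$ gives

$$\dot p_\gamma=a_1p_\gamma+n\cot\gamma\;y,\qquad\dot y=a_2y+\frac{2g\cos\gamma}{V^3}\,p_\gamma+p_Qq_rV\sin\gamma,$$

with bounded coefficients $a_1$ and $a_2$.

For $G=A$, we have $p_Q=0$, and at exit $p_\gamma=A_\gamma>0$ and $-y=A_E>0$. The backward system is cooperative in $(p_\gamma,-y)$, so $\varphi_A(0)>0$.

For $G=J+\nu A$, the exit conditions give

$$y+\frac{A_E}{A_\gamma}\,p_\gamma=w_Qq+\frac{w_V}{\sqrt{2(E+\mu/r^\star)}}>0 .$$

The quadrant $\{p_\gamma\le0,\ y\le0\}$ is forward invariant, so the solution never enters it. At every zero of $p_\gamma$ on $[0,\bar t_f]$, we thus have $y>0$ and $\dot p_\gamma>0$. Hence $\kappa>0$, and $\varphi>0$ on $(0,\bar t_f]$.

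Since $p_\gamma(0)=0$, the Hamiltonian also vanishes before the switch, and Eq. (4) gives $p_r(0)<0$. Run backward along the lift-up arc, Eq. (4) is cooperative in $(-p_r,-p_\gamma)$, with nonnegative forcing and positive coupling. Therefore $\varphi<0$ on $[t_0,0)$. ∎
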